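# Vanishing Covariances Given Raw Scores Force an Ordinal Latent Trait in Diffuse Item Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis and Junker (1997) characterized the tail-measurable monotone latent variable model by conditional association and by vanishing dependence given long response patterns. In practice one conditions on raw scores. We show that this change allows the ordering of persons to be derived without any assumption of monotonicity or positive dependence.

We study infinite universes of items scored $0,\dots,K$ that are *diffuse*: every limit of mean scores on lengthening subtests has a density. If item covariances vanish given the raw scores of long subtests, then all these limits are strictly increasing functions of one latent variable. Under an additional compactness condition, the vanishing of mean covariances is equivalent to all long subtests ranking persons alike. For diffuse binary universes with near-parallel items, as produced by domain sampling, pairwise vanishing is necessary and sufficient for the monotone latent variable model itself. Densities cannot be replaced there by continuous distribution functions.

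For an arbitrary finite binary test we prove inequalities in both directions between conditional covariances and disagreement of percentile ranks, involving the largest score probability. For conditionally independent items with uniformly smooth response functions, we show that a subtail-measurable latent vector with a positive density has at most $K$ dimensions.

## 1. Introduction

A test orders persons by their raw scores. This is regarded as measurement if another test from the same universe would have produced nearly the same order. The usual justification is the *monotone latent variable (LV) model* (Mokken, 1971; Holland & Rosenbaum, 1986). It postulates a real variable $\Theta$ such that the items $\mathbf X=(X_1,X_2,\dots)$ are independent given $\Theta$ and stochastically nondecreasing in $\Theta$.

Ellis and Junker (1997; see also Junker & Ellis, 1997) determined the empirical content of this model. It holds with a tail-measurable $\Theta$ exactly when $\mathbf X$ has vanishing conditional dependence and is conditionally associated. The first condition supplies a latent variable, and the second supplies its order. Both involve conditioning on response patterns. Conditional association comprises so many inequalities that only parts of it are checked, with a substantial loss of information (Ligtvoet, 2022).

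A separate tradition examines covariances of item pairs given a raw score. It includes DIMTEST (Stout, 1987) and DETECT (Zhang & Stout, 1999b). Its theory starts from a model that is already ordered. Stout (1990) assumes a form of monotonicity, and Zhang and Stout (1999a) work with generalized compensatory models. The partial characterization of Junker (1993) uses covariances given the total score, but retains conditional association and an assumption on latent discrimination. Recent tests of mean conditional covariances likewise check consequences of the monotone model (Ellis, Van der Ark & Sijtsma, 2025).

Ellis and Junker asked what becomes of their theory when one conditions on an estimator, and whether pairwise conditions can suffice. They also proposed an asymptotic form of Rasch's (1977) specific objectivity, which they obtained as a consequence of a strengthened monotone model. We treat these questions together for raw scores. The main result is the following.

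> Let the items be scored $0,\dots,K$, and let every limit of mean scores have a density. If the covariances of item pairs vanish given the raw scores of long subtests, then all limits of mean scores are strictly increasing functions of a single $\Theta$. If moreover the items are binary and have near-parallel forms, this covariance condition is equivalent to the monotone LV model.

The covariance condition consists of limiting equalities for pairs. We assume no latent space, and hence no dimension, smoothness or monotonicity. To our knowledge no earlier theorem derives the ordering from such a condition. The closest analogue is the derivation of the Rasch model from sufficiency of the raw score (Andersen, 1977; Fischer, 1995), which presupposes a latent parameter and conditional independence.

The idea is simple. If two subtests order two persons differently, then some mixture of the subtests gives them the same score, and that score conceals a real difference between them. The difficulty is that each pair is tied for only one mixing proportion, so all ties might fall in null sets. Section 5 shows that this can happen for singular score distributions. We exclude it for densities by an argument from geometric measure theory.

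*Overview of the paper.* Section 2 gives definitions. Sections 3, 4 and 5 treat the ordering, conditional independence and the monotone LV model. Section 6 concerns finite tests, and section 7 a question about dimensionality. Sections 8 and 9 discuss limitations and interpretation. The lemmas are proved in section 10.

## 2. Notation and Preliminary Concepts

Each $X_i$ takes values in $\{0,\dots,K\}$, with $K$ fixed. Equalities and measurability are understood up to null events, and $\|\cdot\|$ is the $L^2$ norm. The distribution function of $T$ is $F_T$.

A *subtest* is a finite nonempty set $A$ of item indices. Its *raw score* is $S_A=\sum_{i\in A}X_i$ and its *mean score* is $M_A=S_A/|A|$. Its *percentile rank* $U_A$ is defined on the event $[S_A=s]$ by
$$U_A=P[S_A<s]+\tfrac12P[S_A=s].$$
Limits as $|A|\to\infty$ are taken over all subtests, not along one nested sequence.

Write $R_AW=W-E(W|S_A)$, and
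$$\gamma_A(i,j)=E\,\mathrm{Cov}(X_i,X_j|S_A).$$
The mean of these covariances within a subtest $B$ is
$$\bar\gamma_A(B)=|B|^{-2}\sum_{i,j\in B}\gamma_A(i,j)=\|R_AM_B\|^2 .$$
The diagonal terms contribute at most $K^2/|B|$.

A *limit score* is a limit in probability of $M_{A_n}$, for some subtests with $|A_n|\to\infty$. Limit scores always exist (Lemma 1). We use two regularity conditions, both determined by the distribution of $\mathbf X$.

1. $\mathbf X$ is *diffuse* if every limit score has a Lebesgue density.
2. $\mathbf X$ is *stable* if every sequence $M_{A_n}$ with $|A_n|\to\infty$ has a subsequence that converges in probability.

For example, let binary items be independent given a standard normal vector $\Lambda$. Both conditions hold if the success probabilities are logistic in $a_i\cdot\Lambda+b_i$, with bounded parameters and $\inf_i a_i\cdot u>0$ for some vector $u$. They also hold for scalar $\Lambda$ and the single-peaked probabilities $\exp(-(\Lambda-b_i)^2)$, with bounded $b_i$. In each case the empirical distributions of item parameters have convergent subsequences, and each limit score is a smooth function of $\Lambda$ with almost everywhere nonzero gradient. Thus the conditions allow both multidimensional and nonmonotone models. Diffuseness does exclude, for instance, an infinite supply of pure noise items.

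Following Ellis and Junker, a variable is *subtail-measurable* if it is a function of every infinite subsequence of $\mathbf X$. It is then also tail-measurable.

Let $\Theta$ be uniform on $(0,1)$. We call $\mathbf X$ *eventually increasing* in $\Theta$ if
$$\liminf_{i\to\infty}\big\{E(X_i|\Theta\in J)-E(X_i|\Theta\in I)\big\}>0$$
for all disjoint intervals $I,J\subset(0,1)$ of positive length with $I$ to the left of $J$.

Two further notions are used in the proofs. A *limit item* is a random probability vector $\alpha=(\alpha(0),\dots,\alpha(K))$ that is the weak $L^2$ limit of $(\mathbf 1[X_i=0],\dots,\mathbf 1[X_i=K])$ along a subsequence. Its mean is $\langle\alpha\rangle=\sum_k k\alpha(k)$. A bounded variable $W$ is *recoverable* if $\|R_AW\|\to0$ as both $|A|$ and $\min A$ tend to infinity.

## 3. Raw Scores and Specific Objectivity

Asymptotic specific objectivity of raw scores has two possible meanings. In the *nominal* sense, every long subtest determines what every other one measures. In the *ordinal* sense, all long subtests rank persons alike. The nominal requirement appears much weaker, since it does not restrict the correspondence between two score scales.

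**Theorem 1.** Let $\mathbf X$ be diffuse, and consider the following conditions.

1. *Vanishing mean covariances:* $\displaystyle\lim_{|B|\to\infty}\ \limsup_{|A|\to\infty,\ A\cap B=\emptyset}\bar\gamma_A(B)=0$.
2. *Nominal objectivity:* $\|R_AT\|\to0$ as $|A|\to\infty$, for every limit score $T$.
3. *Ordinal objectivity:* $\|U_A-U_B\|\to0$ as $|A|,|B|\to\infty$.
4. There is a variable $\Theta$, uniform on $(0,1)$, of which every limit score is a strictly increasing function.

Each of 1.1, 1.2 and 1.3 implies 1.4. The variable $\Theta$ in 1.4 is unique and subtail-measurable, and $\mathbf X$ is eventually increasing in it. If $\mathbf X$ is also stable, the four conditions are equivalent, and they imply $\|U_A-\Theta\|\to0$ as $|A|\to\infty$.

*Proof. 1.1 or 1.2 implies 1.4:* Under 1.2 every limit score $T$ is recoverable. The same holds under 1.1, because
$$\|R_AT\|\le\|T-M_B\|+\bar\gamma_A(B)^{1/2}.$$
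Let $\alpha,\beta$ be limit items and put $T_t=(1-t)\langle\alpha\rangle+t\langle\beta\rangle$ for $0\le t\le1$. By Lemma 2, each $T_t$ is a limit score and so has a density. By Lemma 3, $T_0$ and $T_1$ are functions of $T_t$ whenever $0<t<1$. Lemma 4 now gives $F_{T_0}(T_0)=F_{T_1}(T_1)$.

Hence the uniform variable $\Theta=F_{\langle\alpha\rangle}(\langle\alpha\rangle)$ does not depend on $\alpha$, and each $\langle\alpha\rangle$ is a nondecreasing function of $\Theta$. Such functions form a closed convex subset of $L^2$. By Lemma 1 this subset contains every limit score. A limit score has no atoms, so the corresponding function is strictly increasing.

*1.3 implies 1.4:* The $U_A$ converge in $L^2$ to some $\Theta$. By Lemma 5.1, $\Theta=F_T(T)$ for every limit score $T$. Thus $\Theta$ is uniform and $T=F_T^{-1}(\Theta)$. This quantile function is strictly increasing because $F_T$ is continuous.

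*Properties of $\Theta$:* Under 1.4, $\Theta=F_T(T)$ for every limit score $T$, which gives uniqueness. By Lemma 1, every infinite subsequence determines some limit score, and hence determines $\Theta$. Finally, the lower limit in the definition of "eventually increasing" equals $E(\langle\alpha\rangle|\Theta\in J)-E(\langle\alpha\rangle|\Theta\in I)$ for some limit item $\alpha$. This difference is positive.

*1.4 and stability imply the rest:* By Lemma 5.1, every sequence $U_{A_n}$ with $|A_n|\to\infty$ has a subsequence tending to $\Theta$. So $U_A\to\Theta$, which gives 1.3 and, by Lemma 5.2, also 1.2. Given $|B_n|\to\infty$, pass to a subsequence with $M_{B_n}\to T$. By 1.2,
$$\limsup_{|A|\to\infty}\bar\gamma_A(B_n)^{1/2}\le\|M_{B_n}-T\|\to0 .$$
This proves 1.1. ∎

## 4. Raw Scores and Conditional Independence

For a subtest $B$ and a statistic $Z$, let
$$\Delta(B|Z)=E\sum_{x}\Big|P[\mathbf X_B=x|Z]-\prod_{i\in B}P[X_i=x_i|Z]\Big|,$$
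where $\mathbf X_B=(X_i:i\in B)$. Condition 2.1 below is vanishing conditional dependence, with the raw score in place of the response pattern.

**Theorem 2.** Let $\mathbf X$ be diffuse. Then 2.1 implies 2.2. If $\mathbf X$ is also stable, the two are equivalent.

1. For every subtest $B$, $\Delta(B|S_A)\to0$ as $|A|\to\infty$ with $A\cap B=\emptyset$.
2. There is a uniform variable $\Theta$ such that $\mathbf X$ is conditionally independent given $\Theta$ and eventually increasing in $\Theta$.

Any $\Theta$ satisfying 2.2 also satisfies 1.4.

*Proof. 2.1 implies 2.2:* Since $\gamma_A(i,j)\to0$ for $i\ne j$ outside $A$, condition 1.1 holds. Take $\Theta$ from Theorem 1. It remains to prove conditional independence.

Fix a limit item $\alpha$. By Lemma 1, $\alpha(k)$ is an $L^2$ limit of averages $W_B=|B|^{-1}\sum_{i\in B}\mathbf 1[X_i=k]$ with $|B|\to\infty$. By 2.1, $\limsup\|R_AW_B\|^2\le1/|B|$ as $|A|\to\infty$ with $A\cap B=\emptyset$. So $\alpha(k)$ is recoverable. By Lemma 3 with $\beta=\alpha$, the vector $\alpha$ is a function of $\langle\alpha\rangle$, and therefore of $\Theta$.

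Let $Z_m$ be the scores of Lemma 2, with $\beta=\alpha$. They are conditionally independent of $\mathbf X$ given $\Theta$, and $F_{\langle\alpha\rangle}(Z_m/m)\to\Theta$ in probability. Lemma 5.2 gives $\Delta(B|Z_m)\to\Delta(B|\Theta)$, whereas Lemma 2 gives $\Delta(B|Z_m)\to0$.

*2.2 implies 1.4:* The variables $X_i-E(X_i|\Theta)$ are bounded and orthogonal, so they tend weakly to zero. Each $\langle\alpha\rangle$ is therefore a function of $\Theta$. Its averages over disjoint intervals increase from left to right, so it is nondecreasing by Lebesgue's differentiation theorem. As in Theorem 1, Lemma 1 and diffuseness yield 1.4.

*2.2 and stability imply 2.1:* By Theorem 1, $U_A\to\Theta$. If $A\cap B=\emptyset$, then $S_A$ and $\mathbf X_B$ are independent given $\Theta$. Lemma 5.2 gives $\Delta(B|S_A)\to\Delta(B|\Theta)=0$. ∎

*Remark.* The word "eventually" is needed, since reversing the scoring of one item preserves diffuseness, stability and 2.2.

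## 5. Characterization of the Monotone LV Model Using Raw Scores

Exceptional items disappear if each item resembles infinitely many others. A binary universe has *near-parallel forms* if, for every $i$, every subtest $B$ not containing $i$ and every $\varepsilon>0$, infinitely many $j$ satisfy
$$\max_x\big|P[X_j=1,\mathbf X_B=x]-P[X_i=1,\mathbf X_B=x]\big|<\varepsilon .$$

This holds almost surely under domain sampling, whatever the latent structure. Suppose that item descriptions are i.i.d., and that the joint response distribution of distinct items is a fixed measurable function of their descriptions. Given the descriptions in $B$, the tables $(P[X_j=1,\mathbf X_B=x])_x$ for $j\notin B$ are i.i.d. random vectors. Almost surely each of them is a cluster point of the sequence.

Recall that $\mathbf X$ is *conditionally associated* if any two bounded nondecreasing functions of finitely many items have nonnegative covariance, given any function of finitely many other items.

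**Theorem 3.** Let $\mathbf X$ be binary and diffuse, with near-parallel forms. The following conditions are equivalent.

1. For all $i\ne j$, $\gamma_A(i,j)\to0$ as $|A|\to\infty$ with $i,j\notin A$.
2. $\|U_A-U_B\|\to0$ as $|A|,|B|\to\infty$.
3. $\mathbf X$ satisfies the monotone LV model.
4. $\mathbf X$ is conditionally associated.

In that case the model holds with the subtail-measurable variable $\Theta=\lim U_A$, and every item response function is strictly increasing.

*Proof. 3.1 or 3.2 implies 3.3:* Either condition gives 1.4. By Lemmas 6 and 1,
$$E(X_i|X_j,\ j\ne i)=r_i(\Theta)$$
with $r_i$ strictly increasing. Since $\Theta$ is a function of $(X_j:j\neq i)$, it follows that $P[X_i=1|\Theta,X_1,\dots,X_{i-1}]=r_i(\Theta)$. This gives conditional independence and strict monotonicity.

*3.3 implies 3.1 and 3.2:* Let the model hold with $\Lambda$. Then $\|M_A-E(M_A|\Lambda)\|^2\le1/(4|A|)$. By Helly's selection theorem, $\mathbf X$ is stable and every limit score is a nondecreasing function of $\Lambda$. Diffuseness implies that $\Lambda$ has no atoms. Therefore $\Theta=F_\Lambda(\Lambda)$ generates the same σ-field as $\Lambda$ and satisfies 1.4, and hence 2.2. Theorems 1 and 2 give $U_A\to\Theta$ and 3.1.

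*3.3 is equivalent to 3.4:* The forward implication is Theorem 6 of Holland and Rosenbaum (1986). Conversely, $E(X_i|X_j,\,j\ne i)$ is tail-measurable by Lemma 6, so $\mathbf X$ is independent given its tail-σ-field. Together with conditional association, this implies the model by Theorems 2 and 5 of Ellis and Junker (1997). ∎

The next examples show that both the raw score and the density matter.

*Example 1: response patterns do not suffice.* Let $G$ be a fair $0$–$1$ variable and let $Y$ be independent of $G$ and uniform on $(0,1)$. Given $(G,Y)$, let the items be independent and binary. Odd and even items have the respective success probabilities
$$T_0=(Y+2G)/3,\qquad T_1=(Y+2-2G)/3 .$$
The limit scores are $T_t=(1-t)T_0+tT_1$, $0\le t\le1$. The universe is diffuse and stable and has near-parallel forms.

Each of $T_0$ and $T_1$ determines $(G,Y)$. So $(G,Y)$ is subtail-measurable, and dependence vanishes given the response pattern on any infinite subsequence. Nevertheless,
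$$\mathrm{Cov}(X_1,X_2)=(\mathrm{Var}\,Y-1)/9<0,$$
so no monotone LV model fits.

*Example 2: continuous distributions do not suffice.* Modify Example 1 by giving $Y$ the Cantor distribution when $G=1$. The covariance formula is unchanged, and every $T_t$ still has a continuous distribution function.

The laws of $T_t$ in the two groups are now mutually singular, so *every* $T_t$ determines $(G,Y)$. Stability and Lemma 5.2 give 2.1, and hence 3.1. Yet 3.3 fails.

## 6. Extension to Finite Tests

Let $X_1,\dots,X_n$ be binary, with an arbitrary joint distribution. Put $N=\{1,\dots,n\}$, fix an integer $m$ with $1\le m\le n/2$, and call a subtest *long* if it has at least $m$ items. Define nonnegative numbers $\pi,\delta,\rho$ by
$$\pi=\max_{A\text{ long},\,s}P[S_A=s],\qquad \delta^2=\max_{A\text{ long},\,B\subseteq N}\frac1{n^2}\sum_{i,j\in B}\gamma_A(i,j),\qquad \rho=\max_{A\text{ long}}\|U_A-U_N\| .$$
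Here $B$ may overlap $A$. Equivalently, $n\delta=\max\|R_AS_B\|$. A bound on $n\pi$ takes the place of diffuseness.

Let $V_A$ be the percentile rank with ties broken at random. On $[S_A=s]$ it equals $P[S_A<s]+\xi P[S_A=s]$, with $\xi$ an independent uniform variable. Then $V_A$ is uniform, and $|V_A-U_A|\le\pi/2$ for long $A$.

**Theorem 4.** Put $\eta=2\rho+\pi$. For every binary test the following hold.

1. $\rho\le n\pi\,(\delta+n^{-1/2})$.
2. $\delta\le4\eta^{1/3}$.
3. Let $I,J\subset(0,1)$ be disjoint intervals of length $w$, with $I$ to the left of $J$. If $w(w-\pi)>3n\pi\eta^{2/3}$, then fewer than $m$ items satisfy $E(X_i|V_N\in J)\le E(X_i|V_N\in I)$.

In particular, along any sequence of tests with $n\to\infty$ and $n\pi$ bounded, $\delta\to0$ if and only if $\rho\to0$.

*Proof. 4.1:* Fix a long $A\ne N$, and put $B=N\setminus A$ and $b=|B|$. Add the items of $B$ to $A$ in a uniformly random order. Let $B_r$ be the set of the first $r$ items added, and let $A_r=A\cup B_r$.

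Given $B_{r-1}$, the $r$th item is uniform on $B\setminus B_{r-1}$. Given $B_r$, it is uniform on $B_r$. Sum the identity of Lemma 7 over the steps and average over the orders. This gives
$$U_N-U_A=\frac12\sum_{r=1}^b\mathrm{Ave}\Big\{p_{A_{r-1}}R_{A_{r-1}}M_{B\setminus B_{r-1}}+p_{A_r}R_{A_r}M_{B_r}\Big\},$$
where the random weights $p_{A_r}$ lie in $[0,\pi]$.

For a uniformly chosen $C\subseteq B$ of size $s$, the variance formula for sampling without replacement gives $\mathrm{Ave}\,\|M_C-M_B\|\le1/(2\sqrt s)$. Moreover, for every long $A'$,
$$\|R_{A'}M_C\|\le n\delta/b+\|M_C-M_B\|.$$
Each size $s=1,\dots,b$ occurs twice in the sum. Hence
$$\|U_N-U_A\|\le\pi\sum_{s=1}^b\Big(\frac{n\delta}b+\frac1{2\sqrt s}\Big)\le\pi(n\delta+\sqrt n).$$

*4.2:* Let $A$ and $B$ be long, and let $q$ be the quantile function of $S_B/n$, so that $S_B/n=q(V_B)$. Since $\|V_B-U_A\|\le\eta$, Lemma 8 gives
$$\|R_AS_B/n\|^2\le E|q(V_B)-q(U_A)|\le3\eta^{2/3}.$$
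If $B$ is not long, then $N\setminus B$ is long and $S_B=S_N-S_{N\setminus B}$. Thus $\delta\le2\sqrt3\,\eta^{1/3}$.

*4.3:* Let $B$ be the set of items in question. Suppose that it is long, and define $q$ as above. No score has probability above $\pi$, so $q(u')-q(u)\ge(w/\pi-1)/n$ whenever $u'-u\ge w$. Also $\|V_B-V_N\|\le\eta$. By Lemma 8,
$$E(S_B/n\,|\,V_N\in J)-E(S_B/n\,|\,V_N\in I)\ge\frac{w-\pi}{n\pi}-\frac{3\eta^{2/3}}w>0 .$$
This contradicts the definition of $B$. ∎

*Remark.* Suppose that the possible scores of each long subtest are consecutive integers, each with probability at least $c/n$. Then $S_B/n$ is a $(1/c)$-Lipschitz function of $U_B$ for long $B$, and the argument for 4.2 gives $\delta\le4\rho/c$. For such tests the relation between $\rho$ and $\delta$ is linear in both directions, apart from the term $n^{-1/2}$.

## 7. Subtail-measurability and Dimensionality

Ellis and Junker (1997, section 9) report a reviewer's suggestion that subtail-measurability might restrict dimensionality. Without smoothness it does not, because a single success probability can encode the digits of any number of coordinates. With smoothness one obtains the dimension of Rasch's (1961) model for $K+1$ categories.

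**Theorem 5.** Let $\Lambda$ take values in an open set $O\subseteq\mathbb R^d$, with a positive density there, and let $\mathbf X$ be conditionally independent given $\Lambda$. Suppose that the functions $a_i(\lambda)=(P[X_i=k|\Lambda=\lambda])_{k=0}^K$ are $C^2$, with first and second derivatives bounded on compact sets uniformly in $i$. If $\Lambda$ is subtail-measurable, then $d\le K$. The bound is attained.

*Proof.* By the Arzelà–Ascoli theorem, a subsequence $a_{i_j}$ converges locally uniformly to a $C^1$ map $a$. Thin it so that $\sum_jE|a_{i_j}(\Lambda)-a(\Lambda)|<\infty$. By maximal coupling and the Borel–Cantelli lemma, there are variables $Y_j$, i.i.d. with law $a(\Lambda)$ given $\Lambda$, such that almost surely $Y_j=X_{i_j}$ for all large $j$.

Since $\Lambda$ is a function of every tail of $(X_{i_j})$, it is a limit in probability of functions of $(Y_j)$. So it is a function of $(Y_j)$. It is also independent of $(Y_j)$ given $a(\Lambda)$. Therefore $\Lambda$ is a function of $a(\Lambda)$, and $a$ is injective outside a Lebesgue null set.

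The derivative of $a$ has rank at most $K$. Near a point of maximal rank $r$, the constant rank theorem provides $C^1$ coordinates in which $a$ depends on only $r$ coordinates. If $r<d$, Fubini's theorem contradicts injectivity. Hence $d\le K$.

Equality holds if $\Lambda$ is uniform on the open probability simplex and the items are conditionally i.i.d. with law $\Lambda$. ∎

## 8. Issues for Future Research

*Sampling theory.* All our results concern population distributions. Theorem 4 is numerically informative only for long tests, and we have not studied the estimation of $\delta$.

*Fewer subtests.* Our conditions refer to all long subtests. The total score alone is not enough: in Example 1, the raw score on a long test with odd and even items in the ratio $4:1$ recovers $(G,Y)$. It would be useful to identify small sufficient families of subtests.

*Floors and ceilings.* Diffuseness excludes atoms in limit scores. We do not know whether atoms at the two extreme scores can be allowed.

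## 9. Discussion

Example 1 shows that vanishing dependence given response patterns does not order persons. That is why Ellis and Junker need conditional association. In a diffuse universe, the same requirement for raw scores produces the order by itself. Items can be mixed in any proportion, so a reversal between two subtests causes a loss of information in a third.

For diffuse binary universes with near-parallel forms, the pairwise covariances used in dimensionality assessment therefore carry, in the limit, the whole empirical content of the monotone LV model. In those universes the model is also equivalent to ordinal specific objectivity of raw scores. Requiring that all long tests rank persons alike commits one to unidimensionality and monotonicity.

## 10. Appendix: Lemmas and Proofs

### Lemmas Concerning Limit Items

The use of weak limits to imitate conditionally independent variables comes from the theory of subsequences (Aldous, 1977).

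**Lemma 1.** Every infinite subsequence of $\mathbf X$ has a limit item that is a function of each of its tails. Every limit item $\alpha$ is an $L^2$ limit of the vectors $\big(|B|^{-1}\sum_{i\in B}\mathbf 1[X_i=k]\big)_k$ along some subtests with $|B|\to\infty$. In particular, $\langle\alpha\rangle$ is a limit score. Every limit score lies in the closed convex hull of the variables $\langle\alpha\rangle$.

*Proof.* Bounded sequences in $L^2$ have weakly convergent subsequences, and closed subspaces are weakly closed. This gives the first assertion. The second is the Banach–Saks theorem.

If $T$ is a limit score and $W\in L^2$, then
$$E(WT)\le\limsup_iE(WX_i)=E(W\langle\alpha\rangle)$$
for some limit item $\alpha$. The Hahn–Banach theorem gives the last assertion. ∎

For the next two lemmas, fix limit items $\alpha,\beta$ and $t\in[0,1]$, and put $T_t=(1-t)\langle\alpha\rangle+t\langle\beta\rangle$. Let $L=K!$, let $m$ run through the multiples of $L$, and put $m'=L\lfloor tm/L\rfloor$.

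On an extension of the probability space, take $Y_1,\dots,Y_m$ independent given the original outcome $\omega$. Let $m-m'$ of them have conditional law $\alpha(\omega)$, and the remaining $m'$ have conditional law $\beta(\omega)$. Put $Z_m=\sum_jY_j$.

**Lemma 2.** $T_t$ is a limit score. If $W$ is recoverable, then $\|W-E(W|Z_m)\|\to0$. If condition 2.1 of Theorem 2 holds, then $\Delta(B|Z_m)\to0$ for every $B$.

*Proof.* Let $\alpha_j\in\{\alpha,\beta\}$ be the conditional law of $Y_j$, and let $i_j$ run through a subsequence defining $\alpha_j$. For every bounded $W$ on the original space and every pattern $y$, weak convergence applied $m$ times gives
$$\lim_{i_1}\cdots\lim_{i_m}E\Big(W\prod_j\mathbf 1[X_{i_j}=y_j]\Big)=E\Big(W\prod_j\alpha_j(y_j)\Big)=E(W\mathbf 1[\mathbf Y=y]).$$
Choose $i_1<\dots<i_m$ successively. For any finite list of variables $W$, we obtain subtests $A$ of size $m$, with $\min A$ arbitrarily large, such that all the numbers $E(W\mathbf 1[S_A=s])$ are arbitrarily close to $E(W\mathbf 1[Z_m=s])$.

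Each of $\|M_A-T_t\|^2$, $\|R_AW\|^2$ and $\Delta(B|S_A)$ is a continuous function of finitely many such numbers. Vanishing denominators do no harm, since the contribution of a score $s$ is bounded by a constant times its probability. So these quantities approximate the corresponding ones for $Z_m$ arbitrarily well. As $Z_m/m\to T_t$ in $L^2$, all three assertions follow. ∎

**Lemma 3.** Let $\mathbf X$ be diffuse and $0<t<1$. Every recoverable $W$ is a function of $T_t$.

*Proof.* We use Gnedenko's local limit theorem (Petrov, 1975, Ch. VII). Let $\Sigma_n$ be a sum of $n$ i.i.d. integer variables with mean $\mu$, finite variance $\sigma^2>0$ and maximal span $h$. With $\phi$ the standard normal density,
$$\sqrt n\,P[\Sigma_n=y]-\frac h\sigma\,\phi\Big(\frac{y-n\mu}{\sigma\sqrt n}\Big)\to0$$
uniformly over the lattice of span $h$ that carries $\Sigma_n$. For variables in $\{0,\dots,K\}$ and $n$ divisible by $L$, that lattice contains $L\mathbb Z$.

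Almost surely $\alpha(\omega)$ and $\beta(\omega)$ are nondegenerate, because their means have densities. Fix such an $\omega$. For large $m$, each of the two partial sums forming $Z_m$ takes every value in $L\mathbb Z$ within $4\sqrt m$ of its mean with probability at least $c/\sqrt m$, where $c=c(\omega)>0$. A point of $L\mathbb Z$ within $2\sqrt m$ of $mT_t$ is a sum of two such values in at least $\sqrt m/L$ ways.

Consequently the following events $\Omega_n$ increase to an event of probability one. On $\Omega_n$, for all $m\ge n$,
$$P[Z_m=y\,|\,\omega]\ge\frac1{n\sqrt m}\quad\text{whenever }y\in L\mathbb Z\text{ and }|y-mT_t|\le2\sqrt m .$$

Suppose that $W$ is not a function of $T_t$. Then there are $a<b$ such that the laws of $T_t$ on $[W\le a]$ and on $[W\ge b]$ are not mutually singular. Let $f$ and $g$ be the subprobability densities of $T_t$ on $[W\le a]\cap\Omega_n$ and $[W\ge b]\cap\Omega_n$. Fix $n$ so large that $\int\min(f,g)>0$.

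Let $f_m(x)$ and $g_m(x)$ be the averages of $f$ and $g$ over $[x-m^{-1/2},x+m^{-1/2}]$. For large $m$, $y\in L\mathbb Z$ and $y\le mx<y+L$,
$$P[W\le a,Z_m=y]\ge\frac{2f_m(x)}{nm},\qquad P[W\ge b,Z_m=y]\ge\frac{2g_m(x)}{nm}.$$
Any prediction of $W$ made at $Z_m=y$ errs by at least $(b-a)/2$ throughout one of these two events. Average over $x$ and sum over $y$ to obtain
$$\|W-E(W|Z_m)\|^2\ge\frac{(b-a)^2}{2nL}\int\min(f_m,g_m).$$
Since $f_m\to f$ and $g_m\to g$ in $L^1$, the right side has a positive limit. This contradicts Lemma 2. ∎

### Lemma Concerning Order

**Lemma 4.** Let $T_0,T_1$ take values in $[0,K]$, and put $T_t=(1-t)T_0+tT_1$. Suppose that $T_t$ has a density for every $t\in[0,1]$, and that $T_1-T_0$ is a function of $T_t$ for every $t\in(0,1)$. Then $F_{T_0}(T_0)=F_{T_1}(T_1)$.

Steps 1–3 below show that the law of $(T_0,T_1)$ is rectifiable. That conclusion is a planar case of a theorem of Tasso (2022, Theorem 1.3; see also Tasso, 2025). We include a direct proof, using devices from the Besicovitch–Federer projection theorem (Mattila, 1995, Ch. 18). Step 2 is the density argument of Mickle and Radó (1958). Step 4 passes from rectifiability to order.

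*Proof.* Let $\mu$ be the law of the random line $t\mapsto T_t$. We write $z,z'$ for lines and $v,v'\in[-K,K]$ for their slopes. If $v\ne v'$, the lines cross at a time $c(z,z')$, and
$$|z'(t)-z(t)|=|v'-v|\,|c(z,z')-t|.\tag{1}$$
For Borel sets $B\subseteq(0,1)$ define
$$\nu_z(B)=\mu\{z':v'\ne v,\ c(z,z')\in B\}.$$
We show that, for almost every $z$, the measure $\nu_z$ is both singular and absolutely continuous. In this proof $|B|$ denotes Lebesgue measure.

*Step 1: $\nu_z$ is singular.* Let $D(z,t,h)=\{z':|z'(t)-z(t)|\le h\}$. Call $(z,t)$ *good* if
$$C(z,t):=\sup_{h>0}\mu(D(z,t,h))/h<\infty$$
and, for every $\varepsilon>0$,
$$\mu\big(D(z,t,h)\cap\{|v'-v|>\varepsilon\}\big)=o(h)\quad\text{as }h\to0.$$

Fix $t\in(0,1)$. Let $f_t$ be the density of $T_t$, and write $v=g_t(z(t))$ with $g_t$ bounded and Borel. Apply Lebesgue's differentiation theorem to $f_t$, and to $f_t\mathbf 1[g_t\notin I]$ for all rational intervals $I$. It follows that $(z,t)$ is good for $\mu$-almost every $z$.

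The good pairs form a Borel set, since $h$ and $\varepsilon$ may be taken rational. By Fubini's theorem, almost every $z$ is good with almost every $t$. Fix such a $z$.

By (1), lines crossing $z$ during $[t-s,t+s]$ belong to $D(z,t,2Ks)$. So the part of $\nu_z$ contributed by $|v'-v|>\varepsilon$ has derivative zero almost everywhere, and is singular. Letting $\varepsilon\downarrow0$ along a sequence shows that $\nu_z$ is singular.

*Step 2: a uniform estimate.* For the same $z$ put
$$\Psi_z(B)=\sup_{r>0}\frac1r\,\mu\{z':0<|v'-v|\le r,\ c(z,z')\in B\}.$$
This set function is monotone and countably subadditive. By (1),
$$\Psi_z([t-s,t+s])\le C(z,t)\,s .$$

Let $\Gamma\subset(0,1)$ be compact, with $\nu_z(\Gamma)=0$ and $C(z,\cdot)\le C$ on $\Gamma$ for some constant $C$. By Step 1, countably many such sets cover almost all of $(0,1)$. Note that $\Psi_z(\Gamma)=0$.

Let $t\in\Gamma$ be a density point of $\Gamma$. Each component $J$ of $[t-s,t+s]\setminus\Gamma$ has an endpoint in $\Gamma$, so $\Psi_z(J)\le C|J|$. Therefore
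$$\Psi_z([t-s,t+s])\le C\,\big|[t-s,t+s]\setminus\Gamma\big|=o(s).$$
The property $\Psi_z([t-s,t+s])=o(s)$ is again Borel in $(z,t)$. By Fubini's theorem we can fix one $t\in(0,1)$ at which it holds for almost every $z$.

*Step 3: the slope is piecewise $C^1$.* Write $f=f_t$ and $g=g_t$. Identify $x\in\mathbb R$ with the line that has value $x$ at $t$ and slope $g(x)$. Then $\mu$ becomes $f(x)\,dx$. It is carried by the countably many sets
$$H=\big\{x:f(x)\ge16/n,\ \ \Psi_x([t-s,t+s])\le s/n\text{ for all }s\le1/l\big\},\qquad n,l\in\mathbb N.$$

Let $I$ be an interval of length $h>0$ meeting $H$, and let $r$ be the oscillation of $g$ on $H\cap I$. Suppose that $r\ge4lh$. Choose $x_1,x_2\in H\cap I$ with $g(x_2)-g(x_1)\ge r/2$.

Every $x'\in H\cap I$ satisfies $r/4\le|g(x')-g(x_j)|\le r$ for $j=1$ or $j=2$. By (1), it crosses that $x_j$ within time $s=4h/r\le1/l$ of $t$. Hence
$$\frac{16}n|H\cap I|\le\mu(H\cap I)\le2\,\frac{rs}n=\frac{8h}n,$$
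that is, $|H\cap I|\le h/2$.

This is impossible for short intervals centered at a density point $x\in H$. At such a point, $|g(x')-g(x)|\le8l|x'-x|$ for all $x'\in H$ sufficiently near $x$. Up to a null set, $H$ is therefore a countable union of sets on which $g$ is Lipschitz.

A Lipschitz function extends to $\mathbb R$, and it agrees with a $C^1$ function outside a set of arbitrarily small measure (Federer, 1969, 3.1.16). So $\mu$ is carried by countably many disjoint Borel pieces, on each of which $g$ equals a $C^1$ function $\varphi$.

*Step 4: $\nu_z$ is absolutely continuous.* Let $z$ have value $x$ at $t$ and slope $v$. Its crossing time with a line $z'=x'$ in one of the pieces is
$$c(x')=t-\frac{x'-x}{\varphi(x')-v}.$$
This function is $C^1$ on the open set where $\varphi\ne v$. If its derivative vanishes at $x'$, then $\varphi'(x')\ne0$ and the crossing time equals
$$\tau(z'):=t-1/\varphi'(x'),$$
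which depends on $z'$ alone.

For a fixed $z'$ with $\tau(z')\in(0,1)$, the lines $z$ meeting $z'$ at time $\tau(z')$ form a $\mu$-null set, because $T_{\tau(z')}$ has no atoms. By Fubini's theorem, for almost every $z$ the derivative of $c$ is nonzero at almost every $z'$ that crosses $z$ in $(0,1)$. Where its derivative is nonzero, $c$ is locally a diffeomorphism, and so carries absolutely continuous measures to absolutely continuous measures. Summing over the pieces shows that $\nu_z$ is absolutely continuous.

Thus $\nu_z=0$ for almost every $z$. For an independent copy $(T_0^*,T_1^*)$, this means that $(T_0-T_0^*)(T_1-T_1^*)\ge0$ almost surely. Ties have probability zero, so the events $[T_0^*<T_0]$ and $[T_1^*<T_1]$ coincide almost surely. Taking their probabilities given $(T_0,T_1)$ proves the lemma. ∎

### Lemmas Concerning Ranks and Regressions

**Lemma 5.**

1. If $M_{A_n}\to T$ in probability and $F_T$ is continuous, then $U_{A_n}\to F_T(T)$ in $L^2$.
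2. Suppose that $\psi_n(Z_n)\to V$ in probability, for statistics $Z_n$ and real functions $\psi_n$. Then $E(h(V)|Z_n)\to h(V)$ in $L^2$ for every bounded Borel $h$. If $W$ is bounded and independent of each $Z_n$ given $V$, then $E(W|Z_n)\to E(W|V)$ in $L^2$.

*Proof.* For the first part, the distribution functions of $M_{A_n}$ and their left limits converge uniformly to $F_T$.

For the second, if $h_0$ is bounded and continuous, then
$$\limsup_n\|h(V)-E(h(V)|Z_n)\|\le\limsup_n\|h(V)-h_0(\psi_n(Z_n))\|=\|h(V)-h_0(V)\|.$$
The right side can be made arbitrarily small. Finally, $E(W|Z_n)=E(E(W|V)|Z_n)$. ∎

**Lemma 6.** If $\mathbf X$ is binary and has near-parallel forms, then each $E(X_i|X_j,\,j\ne i)$ equals $\langle\alpha\rangle$ for some limit item $\alpha$. In particular it is tail-measurable.

*Proof.* For $n\ge2$ choose increasing indices $j_n$ as in the definition, with $B=\{1,\dots,n\}\setminus\{i\}$ and $\varepsilon=4^{-n}$. Let $\alpha$ be a limit item of this subsequence. Summing over at most $2^n$ patterns and passing to the limit gives
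$$E(\langle\alpha\rangle\mathbf 1[\mathbf X_C=x])=E(X_i\mathbf 1[\mathbf X_C=x])$$
for every subtest $C$ not containing $i$ and every $x$. Since $\alpha$ is a function of every tail of $\mathbf X$, this identifies the conditional expectation. ∎

### Lemmas Concerning Finite Tests

Let $p_A$ be the random variable that equals $P[S_A=s]$ on $[S_A=s]$. The next identity is a discrete counterpart of the familiar conservation of cumulative mass along the trajectories of a one-dimensional flow.

**Lemma 7.** If $X_j$ is binary, $j\notin A$ and $A'=A\cup\{j\}$, then
$$U_{A'}-U_A=\tfrac12\big(p_AR_AX_j+p_{A'}R_{A'}X_j\big).$$

*Proof.* Let stars denote an independent copy, and let $E^*$ integrate over that copy. Then $2U_A-1=E^*\mathrm{sign}(S_A-S_A^*)$. Checking the three possible values of $X_j-X_j^*$ gives
$$\mathrm{sign}(S_{A'}-S_{A'}^*)-\mathrm{sign}(S_A-S_A^*)=(X_j-X_j^*)\big(\mathbf 1[S_A=S_A^*]+\mathbf 1[S_{A'}=S_{A'}^*]\big).$$
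Apply $E^*$ to both sides. ∎

**Lemma 8.** Let $q:[0,1]\to[0,1]$ be nondecreasing. Let $V$ be uniform, and let $V'$ take values in $[0,1]$ with $\|V-V'\|\le\eta$, where $\eta>0$. Then $E|q(V)-q(V')|\le3\eta^{2/3}$.

*Proof.* Extend $q$ by its endpoint values, and put $h=\eta^{2/3}$. On $[|V-V'|\le h]$ the difference is at most $q(V+h)-q(V-h)$, whose expectation is at most $2h$. The complementary event has probability at most $\eta^2/h^2=h$. ∎
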